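# A SECOND MOMENT PROOF OF STRONG RATES FOR THE ESTIMATION OF A COVARIANCE OPERATOR UNDER ASSOCIATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** For a strictly stationary associated sequence with bounded marginal density, Henriques and Oliveira obtained uniform almost sure rates for a histogram estimator of the covariance function of the limit empirical process, under geometric or polynomial decay of the covariances. Their proof rests on a Rosenthal type inequality. We give a short, self-contained proof that uses only second moments and binary expansions. It yields their theorem in full, with the same truncation sequences, and improves the polynomial case. If $\mathrm{Cov}(X_1,X_n)=O(n^{-a})$ with $a>3$, truncation at lag $n^{3\gamma/(a-3)}$ gives the rate $O(n^{-\gamma})$ for every $0<\gamma<\frac12-\frac{3}{a+3}$.

**Keywords:** association, dyadic decomposition, empirical process, histogram estimator.

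**AMS Subject Classification:** 62G20, 62G05, 62G30.

## 1. Introduction, assumptions and notation

Following Esary, Proschan and Walkup [5], we call the random variables $X_n$, $n\ge1$, associated when
$$\mathrm{Cov}\big(f(X_1,\dots,X_m),\,g(X_1,\dots,X_m)\big)\ge0$$
for every $m$ and all coordinatewise nondecreasing $f$ and $g$ for which the left side is defined.

Suppose that the sequence is also strictly stationary. Write $F$ for the distribution function of $X_1$ and $F_k$, $k\ge0$, for that of $(X_1,X_{k+1})$. Put $\varphi_k(s,t)=F_k(s,t)-F(s)F(t)$ and
$$\Phi=\sum_{k=1}^\infty\varphi_k,\qquad \Gamma(s,t)=\varphi_0(s,t)+\Phi(s,t)+\Phi(t,s).\tag{1}$$
The function $\Gamma$ is the covariance of the Gaussian limit in the invariance principles for the empirical process due to Yu [14], Shao and Yu [13] and Louhichi [7]. It therefore determines the limit laws of statistics such as the Kolmogorov–Smirnov distance.

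To estimate $\Gamma$ from $X_1,\dots,X_n$, let $\widehat F_n$ be the empirical distribution function and let $I_A$ denote the indicator of a set $A$. For $0\le k<n$ define
$$\widehat F_{k,n}(s,t)=\frac1{n-k}\sum_{i=1}^{n-k}I_{(-\infty,s]}(X_i)I_{(-\infty,t]}(X_{i+k}),\qquad
\widehat\varphi_{k,n}(s,t)=\widehat F_{k,n}(s,t)-\widehat F_n(s)\widehat F_n(t).$$
Given a truncation sequence $a_n=o(n)$, not necessarily integer valued, the sample versions of (1) are
$$\widehat\Phi_n=\sum_{1\le k\le a_n}\widehat\varphi_{k,n},\qquad 
\widehat\Gamma_n(s,t)=\widehat\varphi_{0,n}(s,t)+\widehat\Phi_n(s,t)+\widehat\Phi_n(t,s).\tag{2}$$

Our standing assumption is the following.

**(S1)** The sequence $X_n$, $n\ge1$, is associated, strictly stationary and square integrable, and $X_1$ has a density bounded by $B_0$.

It will be combined with one of two decay conditions.

**(G)** For some $c_0>0$ and $0<\rho<1$, $\mathrm{Cov}(X_1,X_n)\le c_0\rho^n$ for all $n\ge1$.

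**(P)** For some $c_0>0$ and $a>3$, $\mathrm{Cov}(X_1,X_n)\le c_0n^{-a}$ for all $n\ge1$.

Since (G) implies (P) for every $a>3$, all the estimates are carried out under (P). We set
$$\beta=\frac{a}{2a+6}=\frac12-\frac{3}{2a+6}.$$
The symbol $\|\cdot\|$ denotes the supremum norm. The constant $C$ may change from line to line, but it depends only on $a$, $c_0$ and $B_0$. In particular, it never depends on the lag $k$.

Henriques and Oliveira [6] proved uniform strong rates for these estimators under (S1) and either (G) or (P), which they state with equalities. Their main result, Theorem 4.3 of [6], is recalled in Corollary 4.3 below. Their proof, the only one we know, is a union bound over lags, grid points and sample sizes. To make that bound summable they need moments of order $p>2$, which they take from the Rosenthal type inequality of Shao and Yu [13]. Checking its hypotheses calls in turn on inequalities of Lebowitz, Newman and Sadikova, and produces constants that grow with the lag.

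We show that variances are enough. An observation falls in only one cell of a partition of the plane, so the variances of the cell counts have a small sum, whatever the lag. A count over a quadrant and an initial segment of the sample splits into logarithmically many counts over dyadic cells. One application of the Cauchy–Schwarz inequality then controls all grid points and sample sizes together. The only fact about association that we use is its definition.

The devices in this argument are classical. The dyadic splitting is that of Rademacher [10] and Menshov [8]. It is standard in metric discrepancy theory (see Schmidt [12]), and its closest use to ours is Rio's bound [11, Chapter 7] for the mean square of the supremum of a strongly mixing empirical process. Lemma 2.1 is a version for rectangles of the known cube root covariance inequality (see Bagai and Prakasa Rao [1], Yu [14] and [13, Lemma 5.1]). We prove it by smoothing and by Newman's comparison with monotone functions ([9]; see also [2, Theorem 1.5.3]). Bounding a covariance by the smaller of a probability and a decay term is usual in tightness proofs, for instance in Demichev [3]. Under association, Douge [4] also takes a maximum jointly over sample size and location, to study local oscillations by means of higher moments. What we add is the observation that these devices give a bound uniform in the lag, which suffices for the theorems of [6].

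Section 2 proves this bound. We deduce the rates for $\widehat F_{k,n}$ and $\widehat\varphi_{k,n}$ in Section 3, and those for $\widehat\Phi_n$ and $\widehat\Gamma_n$ in Section 4.

## 2. Auxiliary results

Throughout this section $k\ge0$ is arbitrary and $Y_i=(X_i,X_{i+k})$. A rectangle is a product of two nonempty intervals, possibly unbounded.

**Lemma 2.1.** *Assume* (S1). *For all $i,j\ge1$ and all rectangles $R$ and $R'$,*
$$\big|\mathrm{Cov}\big(I_R(Y_i),I_{R'}(Y_j)\big)\big|\le(1+8B_0)\,\mathrm{Cov}^{1/3}(X_i+X_{i+k},\,X_j+X_{j+k}).$$

**Proof:** Let $c\ge0$ be the covariance on the right. For $h>0$ put
$$U=\Big(1-\frac{\mathrm{dist}(Y_i,R)}h\Big)^+,\qquad V=\Big(1-\frac{\mathrm{dist}(Y_j,R')}h\Big)^+,$$
and let $A=(X_i+X_{i+k})/h$ and $B=(X_j+X_{j+k})/h$. The distance to a set is 1-Lipschitz, so $A\pm U$ and $B\pm V$ are nondecreasing functions of the $X_n$. By association,
$$0\le\mathrm{Cov}(A+U,B\pm V)+\mathrm{Cov}(A-U,B\mp V)=2c/h^2\pm2\,\mathrm{Cov}(U,V).$$
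Thus $|\mathrm{Cov}(U,V)|\le c/h^2$.

If $U\ne I_R(Y_i)$, then some coordinate of $Y_i$ lies outside the corresponding side of $R$ but within distance $h$ of it. Hence $\mathrm E|U-I_R(Y_i)|\le4B_0h$, and likewise $\mathrm E|V-I_{R'}(Y_j)|\le4B_0h$. Since $|\mathrm{Cov}(W,Z)|\le\mathrm E|W|$ whenever $0\le Z\le1$, replacing the indicators one at a time gives
$$\big|\mathrm{Cov}\big(I_R(Y_i),I_{R'}(Y_j)\big)\big|\le c/h^2+8B_0h.$$
Take $h=c^{1/3}$, or let $h\to0$ if $c=0$. ∎

Under (P), the lemma with $k=0$, $R=(-\infty,s]\times\mathbb R$ and $R'=(-\infty,t]\times\mathbb R$ shows that
$$\|\varphi_j\|\le Cj^{-a/3},\qquad j\ge1.\tag{3}$$
In particular, the series in (1) converges uniformly.

For a finite set $J$ of positive integers and $R\subset\mathbb R^2$ a Borel set, consider the centered count
$$S(J,R)=\sum_{i\in J}\big(I_R(Y_i)-\mathrm P(Y_i\in R)\big).$$
It is additive in each argument.

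**Lemma 2.2.** *Assume* (S1) *and* (P). *If $\mathcal R$ is a partition of $\mathbb R^2$ into at most $L$ rectangles, then*
$$\sum_{R\in\mathcal R}\mathrm E\,S(J,R)^2\le C\,|J|\,L^{3/a}.$$

**Proof:** For $i,j\in J$ let $d=1+\mathrm{dist}(j-i,\{-k,0,k\})$. By (P), the covariance on the right in Lemma 2.1 is at most $4c_0d^{-a}$. Also $\mathrm{Cov}(I_R(Y_i),I_R(Y_j))\le\mathrm P(Y_i\in R)$, and these probabilities add up to 1. Therefore
$$\sum_{R\in\mathcal R}\mathrm{Cov}\big(I_R(Y_i),I_R(Y_j)\big)\le\min\big(1,\,CLd^{-a/3}\big).$$
For fixed $i$, each value of $d$ arises from at most six indices $j$. The sum over $i,j\in J$ is thus at most
$$6|J|\Big(L^{3/a}+CL\sum_{d>L^{3/a}}d^{-a/3}\Big)\le C\,|J|\,L^{3/a}.\qquad∎$$

We now pass from cells to quadrants. Let $Q(s,t)=(-\infty,s]\times(-\infty,t]$ and
$$D_k(N)=\max_{1\le m\le N}\ \sup_{s,t\in\mathbb R}\big|S(\{1,\dots,m\},Q(s,t))\big|.$$
By right continuity the supremum may be taken over rational points, so it is measurable.

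**Lemma 2.3.** *Assume* (S1) *and* (P). *For every integer $r\ge1$ and $N=2^r$,*
$$\mathrm E\,D_k(N)\le C\,r^3N^{1-\beta}.$$

**Proof:** Let $q=\lceil\beta r\rceil\le r$ and $M=2^q$, so that $N^\beta\le M\le2N^\beta$. As $F$ is continuous, there are points $-\infty=x_0<x_1<\dots<x_M=+\infty$ with $F(x_u)=u/M$. All intervals are understood as subsets of $\mathbb R$. Put
$$D^*=\max_{1\le m\le N}\ \max_{0\le u,v\le M}\big|S(\{1,\dots,m\},Q(x_u,x_v))\big|.$$
Every $Q(s,t)$ lies between two sets $Q(x_{u-1},x_{v-1})$ and $Q(x_u,x_v)$, and $Y_i$ falls in their difference with probability at most $2/M$. Hence
$$D_k(N)\le D^*+2N/M.\tag{4}$$

For each $\ell=0,\dots,r$, partition $\{1,\dots,N\}$ into consecutive blocks of length $2^\ell$. For each $\ell=0,\dots,q$, partition $\mathbb R$ into the intervals $(x_{(w-1)2^\ell},x_{w2^\ell}]$, $1\le w\le2^{q-\ell}$. Choosing one level in each of the three coordinates gives at most $(r+1)^3$ product partitions $\mathcal P$ of $\{1,\dots,N\}\times\mathbb R^2$.

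The binary expansions of $m$, $u$ and $v$ express $\{1,\dots,m\}\times Q(x_u,x_v)$ as a disjoint union of cells $J\times R$, at most one from each $\mathcal P$. By additivity and the Cauchy–Schwarz inequality,
$$(D^*)^2\le(r+1)^3\sum_{\mathcal P}\ \sum_{J\times R\in\mathcal P}S(J,R)^2.$$
In a given $\mathcal P$ there are at most $M^2$ rectangles $R$, and the lengths of the blocks $J$ add up to $N$. By Lemma 2.2, the inner sum has expectation at most $CNM^{6/a}$. So $\mathrm E(D^*)^2\le Cr^6NM^{6/a}$, and (4) yields
$$\mathrm E\,D_k(N)\le Cr^3N^{1/2}M^{3/a}+2N/M\le Cr^3N^{1-\beta},$$
because $\frac12+\frac{3\beta}a=1-\beta$. ∎

## 3. Uniform almost sure rates for $\widehat F_{k,n}$

Write $\Delta_{k,n}=\|\widehat F_{k,n}-F_k\|$. The bound in Lemma 2.3 does not involve $k$, so we can simply add it over the lags.

**Lemma 3.1.** *Assume* (S1) *and* (P). *For fixed $0\le b<1$ and $K\ge1$,*
$$\sum_{0\le k\le Kn^b}\Delta_{k,n}=O\big(n^{b-\beta}(\log n)^5\big)\qquad a.s.$$

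**Proof:** Let $T_r=\sum_{0\le k\le K2^{rb}}D_k(2^r)$. By Lemma 2.3,
$$\mathrm E\sum_{r=1}^\infty\frac{T_r}{r^5\,2^{r(1+b-\beta)}}\le CK\sum_{r=1}^\infty\frac1{r^2}<\infty,$$
so $T_r=O(r^52^{r(1+b-\beta)})$ almost surely. Let $2^{r-1}<n\le2^r$, with $n$ so large that $Kn^b\le n/2$. For $k\le Kn^b$ we then have $\Delta_{k,n}\le D_k(2^r)/(n-k)\le2D_k(2^r)/n$. The sum in the statement is therefore at most $2T_r/n$. ∎

The following result contains Theorems 3.2 and 3.3 of [6], where the exponent under (P) is restricted to values below $\frac12-\frac3{a+3}$.

**Theorem 3.2.** *Assume* (S1) *and fix $k\ge0$. Almost surely, both $\|\widehat F_{k,n}-F_k\|$ and $\|\widehat\varphi_{k,n}-\varphi_k\|$ are*

a) *$O(n^{-\gamma})$ for every $0<\gamma<\frac12$, under* (G);

b) *$O\big(n^{-\frac12+\frac3{2a+6}}(\log n)^5\big)$, under* (P).

**Proof:** Since $\widehat F_{0,n}(s,s)=\widehat F_n(s)$ and $F_0(s,s)=F(s)$, we have $\|\widehat F_n-F\|\le\Delta_{0,n}$. Consequently
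$$\|\widehat\varphi_{k,n}-\varphi_k\|\le\Delta_{k,n}+2\Delta_{0,n},\qquad0\le k<n.\tag{5}$$
Part *b)* now follows from Lemma 3.1 with $b=0$ and $K=k+1$. For part *a)*, take $a$ so large that $\beta>\gamma$. ∎

## 4. Uniform almost sure rates for $\widehat\Gamma_n$

We treat the two estimators in (2) together by setting
$$e_n=\|\widehat\Phi_n-\Phi\|+\|\widehat\Gamma_n-\Gamma\|.$$

**Lemma 4.1.** *Assume* (S1) *and* (P). *If $a_n\ge1$ and $a_n=O(n^b)$ for some $0<b<1$, then*
$$e_n=O\Big(n^{b-\beta}(\log n)^5+a_n^{-(a-3)/3}\Big)\qquad a.s.$$

**Proof:** By (1), (2) and (5),
$$\frac{e_n}3\le\sum_{0\le k\le a_n}\Delta_{k,n}+2(a_n+1)\Delta_{0,n}+\sum_{k>a_n}\|\varphi_k\|.$$
Apply Lemma 3.1 to the first term, Theorem 3.2 *b)* to the second and (3) to the third. ∎

**Theorem 4.2.** *Assume* (S1). *Then $e_n=O(n^{-\gamma})$ almost surely in each of the following cases:*

a) (G) *holds, $0<\gamma<\frac12$, and $a_n=n^b$ with $0<b<\frac12-\gamma$;*

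b) (P) *holds, $0<\gamma<\frac12-\frac3{a+3}$, and $a_n=n^b$ with $b=\frac{3\gamma}{a-3}$.*

**Proof:** By Lemma 4.1 it suffices that $b+\gamma<\beta$ and $b(a-3)/3\ge\gamma$. In case *a)* we are free to choose $a$, and both inequalities hold once $a$ is large. In case *b)* the second is an equality, while the first reads $\frac{a\gamma}{a-3}<\frac a{2a+6}$, which is the assumed bound on $\gamma$. ∎

It remains to check that the parameters used in [6] fall within these ranges.

**Corollary 4.3.** (Henriques and Oliveira [6, Theorems 4.2 and 4.3]) *Assume* (S1).

a) *Let* (G) *hold and $0<\gamma<\frac12$. Let $\delta>0$ and $p>2$ satisfy $\frac{p^2-p(4+2\delta)+4(1+\delta)}{2(p^2+3p)}>\gamma$, and take $a_n=n^{\frac{p-2-2\delta}{p^2+3p}}$. Then $\|\widehat\Phi_n-\Phi\|$ and $\|\widehat\Gamma_n-\Gamma\|$ are almost surely $O(n^{-\gamma})$.*

b) *Let* (P) *hold and $0<\gamma<\frac12-\frac{21a-18}{2a(2a+9)}$, and take $a_n=n^{\frac{3\gamma}{a-3}}$. Then both norms are almost surely $O\big((\log n)^{\frac3{3+a}}n^{-\gamma}\big)$.*

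**Proof:** For *a)*, put $b=\frac{p-2-2\delta}{p^2+3p}$. The hypothesis says that $b(p-2)/2>\gamma$. Hence $b>0$ and
$$b+\gamma<\frac{bp}2=\frac{p-2-2\delta}{2p+6}<\frac12,$$
so Theorem 4.2 *a)* applies. For *b)*, Theorem 4.2 *b)* applies because
$$\frac{21a-18}{2a(2a+9)}-\frac3{a+3}=\frac{9(a-3)(a+2)}{2a(2a+9)(a+3)}>0.\qquad∎$$

Under (P), Theorem 4.2 thus removes the logarithmic factor and enlarges the range of $\gamma$ for every $a>3$. For $a=6$, for example, the range grows from $\gamma<1/14$ to $\gamma<1/6$. We do not claim that the new range is optimal.
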